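# Reusing Locally Private Examples: Two Sharp Thresholds for the Inverse Weierstrass Empirical Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Dufraiche, Mangold, Perrot and Tommasi (2026) remove the bias of a locally private release by inverting the Weierstrass and Bernoulli transforms, and then learn in one pass over the data. We ask what a learner can converge to if it reuses the examples and minimizes the debiased empirical risk. We answer for the regularized exponential loss of their experiments, as the dimension $p$ grows. One pass is consistent with $n\gg p$ examples. Yet the empirical risk has no local minimizer in any fixed ball until $n$ reaches the order $p\exp(\sigma\|\theta^*\|\sqrt{2\log p})$, where $\sigma$ is the noise level and $\theta^*$ the target. From then on it has exactly one. The global minimizer over a ball of radius $R$ copies the noise of a single user until $n$ reaches the order $\exp(\sigma R\sqrt p+(\sigma R)^{3/2}p^{1/4})$. We determine both thresholds up to a factor $1+o(1)$, for arbitrary bounded features. A clipping rule removes both.

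## 1 Introduction

Under noninteractive Local Differential Privacy (LDP), each user publishes one noisy record, which analysts may then read as often as they wish. Dufraiche et al. (2026) study records with Gaussian noise on the features and Randomized Response on the label. Their Inverse Weierstrass Private (IWP) loss is an unbiased estimate of the clean loss, and their algorithm, IWP-SGD, converges to the clean risk minimizer.

That algorithm reads each record once. Privacy does not require this, since further passes are post-processing. It is therefore natural to train to convergence, that is, to minimize the average IWP loss over the released dataset. This average is unbiased for a strongly convex function, and its terms have finite moments of all orders. *How many examples are needed before it can be minimized?*

**Contributions.** We show that the answer is governed by the most extreme record, and we compute it.

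- We give a criterion, in terms of the largest noisy margin, that decides whether the IWP empirical risk has one local minimizer or none. The resulting threshold exceeds $p(\log p)^A$ for every $A$ (Section 4.1).
- We find a second threshold, exponential in $\sqrt p$, at which this local minimizer becomes global, and we identify the global minimizer below it (Section 4.2).
- We show that a clipped IWP risk can be minimized exactly, with squared error $O_P(p/n)$. We also show that neither privacy mechanism causes the failure on its own (Section 5).

### 1.1 Related Work

**Corrected Losses.** Inverting Gaussian noise in a loss is the corrected score method of Stefanski (1989) and Nakamura (1990). The label correction is due to Natarajan et al. (2013), and Du et al. (2026) study compositions of such operators. Corrected objectives are known to be troublesome. They can be nonconvex (Loh and Wainwright, 2012), and negative weights can cause overfitting, which truncation mitigates (Kiryo et al., 2017). Closest to our question, Huang (2014) studies finite-sample pathologies of the roots of corrected scores. We know of no earlier sharp threshold for the existence of a corrected minimizer in growing dimension.

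**One Pass versus Many.** One-pass SGD can outperform empirical risk minimization and multi-pass methods (Shalev-Shwartz et al., 2009; Feldman, 2016; Sekhari et al., 2021; Vansover-Hager et al., 2025). These separations use specially built losses. For Lipschitz losses on a ball, uniform convergence makes the empirical minimizer consistent once $n\gg p$. Our separation concerns an existing method and persists up to $n=e^{\Theta(\sqrt p)}$.

**High-Dimensional Landscapes.** Mei et al. (2018) show that empirical and population critical points match when $n\gtrsim p\log p$, under tail conditions that the IWP loss violates. Candès and Sur (2020) find a threshold, linear in $p$, for the existence of the logistic maximum likelihood estimator. Levien and GrandPre (2026) study learning transitions driven by extreme data through the random energy model. We use the leave-one-out method of El Karoui et al. (2013). That method follows one given minimizer, so our main task is to exclude all others.

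## 2 Privacy Setting and Notations

**Notations.** Fix $\sigma,\epsilon_y,\lambda,R,r_0>0$ and let $\Theta=\{\theta\in\mathbb R^p:\|\theta\|\le R\}$. For each $p$, the examples $(x_i,y_i)$ are i.i.d. from a distribution on $\{\|x\|\le1\}\times\{-1,1\}$. The population risk is
$$\mathcal R(\theta)=\mathbb E\,e^{-y\theta^\top x}+\tfrac\lambda2\|\theta\|^2 .$$
Our only assumption on the distribution is that the minimizer $\theta^*$ satisfies $r_0\le\|\theta^*\|\le R-r_0$. This holds for some $r_0$ if $R>1/\lambda$ and $\|\mathbb E\,yx\|$ is bounded below. We write $s=\sigma\|\theta^*\|$ and $\bar s=\sigma R$.

All limits are taken with $p\to\infty$ and $\rho:=n/p\to\infty$, and "w.h.p." means with probability tending to one. Constants $c,C$ depend only on the fixed parameters and on a tolerance $\eta\in(0,1)$.

**Privacy.** User $i$ releases $\tilde x_i=x_i+\mathcal N(0,\sigma^2I_p)$ and a label $\tilde y_i$, flipped with probability $1/(1+e^{\epsilon_y})$. A fixed privacy budget corresponds to fixed $\sigma$ and $\epsilon_y$. We only use
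$$z_i=\tilde y_i\tilde x_i=m_i+\sigma g_i ,$$
where $m_i=\tilde y_ix_i$, and $g_i\sim\mathcal N(0,I_p)$ is independent of $m_i$. The *margins* of $\theta$ are $u_i=\theta^\top z_i$, and those of $\theta^*$ are $u_i^*$.

## 3 The Debiased Risk as a Sum of Wells

Put
$$\kappa=\frac1{e^{\epsilon_y}-1},\qquad \varphi(u)=(1+\kappa)e^{-u}-\kappa e^{u},\qquad \omega(\theta)=e^{-\sigma^2\|\theta\|^2/2}.$$
The IWP exponential loss of Dufraiche et al. (2026, Section 5.2) is $\omega(\theta)\varphi(\theta^\top z)$.

**Definition 3.1 (IWP empirical risk).** Let
$$L_n(\theta)=\frac{\omega(\theta)}n\sum_{i=1}^n\varphi(u_i)+\frac\lambda2\|\theta\|^2 ,$$
so that $\mathbb EL_n=\mathcal R$. A point is *stable* if $\nabla L_n=0$ and $\nabla^2L_n\succeq0$ there. Every unconstrained local minimizer is stable.

**Remark 3.2 (One pass).** The stochastic gradients have second moment at most $Cp$ on $\Theta$. Projected one-pass SGD with step $\gamma$ therefore satisfies the usual recursion
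$$\mathbb E\|\theta_{j+1}-\theta^*\|^2\le(1-2\gamma\lambda)\,\mathbb E\|\theta_j-\theta^*\|^2+C\gamma^2p .$$
With $\gamma=\log\rho/(\lambda n)$, its final squared error is $O(\log\rho/\rho)$. So IWP-SGD is consistent throughout our regime.

Completing the square shows that the term $-\kappa\,\omega(\theta)e^{u_i}$ is a Gaussian well centered at $z_i/\sigma^2$. The center lies far outside $\Theta$, but the well still attracts the model. The following heuristic locates the threshold. Near $\theta^*$, the curvature of $\mathcal R$ along $z_i$ is about $\lambda$, and $\|z_i\|^2\approx\sigma^2p$. Set
$$h=\frac{\sigma^2p}{\lambda n},\qquad \tau=-\log\big(h\kappa\,\omega(\theta^*)\big)=\log\frac{\lambda n}{\kappa\sigma^2p}+\frac{s^2}2 .$$
A large margin should then settle at a solution of
$$u=u_i^*+e^{u-\tau},\tag{1}$$
and (1) has a solution exactly when $u_i^*\le\tau-1$.

## 4 Overfitting in Risk Minimization

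### 4.1 Local Minimizers

Let $M_n=\max_iu_i^*$.

**Theorem 4.1 (One local minimizer or none).** W.h.p., both implications below hold.

1. If $M_n\le\tau-1-\eta$, then $\Theta$ contains exactly one stable point $\hat\theta$. It is a strict local minimizer, and $\|\hat\theta-\theta^*\|^2=O_P(p/n)$.
2. If $M_n\ge\tau-1+\eta$, then $\Theta$ contains no stable point.

*Sketch of proof.* Appendix C has the details. For existence, we clip the loss just below $\tau$ and show that the clipping is inactive at the minimizer. For nonexistence, the concern is that other examples could jointly hold the large margins down. Stability forces all but a few examples into the convex regime. The models those few can produce form a set of small Gaussian width, which is independent of the remaining noise in the offending examples. Hence (1) must hold approximately for the offending examples, which is impossible.

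To express the criterion as a sample size, define a soft maximum of the clean margins,
$$\beta=\nu^{-1}\log\mathbb E\,e^{\nu|x^\top\theta^*|}\in[0,\|\theta^*\|],\qquad \nu=\sqrt{2\log p}\,/s .$$

**Corollary 4.2 (Local threshold).** Let
$$n_{\rm loc}=\frac{\sigma^2}{\lambda(e^{\epsilon_y}-1)}\;p\,\exp\Big(s\sqrt{2\log p}+\frac{s^2}2+\beta+1\Big).$$
W.h.p., the number of stable points in $\Theta$ is zero if $n\le(1-\eta)n_{\rm loc}$, and one if $n\ge(1+\eta)n_{\rm loc}$.

**Remark 4.3.** Below the threshold, every local minimizer of $L_n$ over $\Theta$ lies on the boundary, and every critical point in $\Theta$ is a strict saddle. Since $\nabla^2L_n$ is bounded on $\mathbb R^p$, Fact A.4 applies. For almost every starting point, full-batch gradient descent with a small step converges to no point of $\Theta$.

### 4.2 Global Minimizers

Let $\mathcal E=1+\lambda R^2/2-\mathcal R(\theta^*)$, which lies in $[\lambda R^2/2,\,1+\lambda R^2/2]$.

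**Theorem 4.4 (Global threshold).** Let
$$n_{\rm glob}=\frac{1}{(e^{\epsilon_y}-1)\,\mathcal E}\exp\Big(\bar s\sqrt p+\bar s^{3/2}p^{1/4}+\frac{\bar s^2}6\Big).$$

1. If $n\ge(1+\eta)n_{\rm glob}$, then w.h.p. $\hat\theta$ is the unique minimizer of $L_n$ over $\Theta$.
2. If $n\le(1-\eta)n_{\rm glob}$, then w.h.p. every minimizer over $\Theta$ is within $o(1)$ of $Rz_i/\|z_i\|$ for some $i$. Its population risk is $1+\lambda R^2/2+o(1)$, which is worse than that of $\theta=0$.

*Sketch of proof.* At most one well matters at any point of $\Theta$. The deepest belongs to the longest $z_i$, and reaching it costs $\mathcal E$ in population risk. Appendix D compares the depth with this cost.

## 5 Overfitting Correction

**Definition 5.1 (Clipping).** Let $t_\pm>\epsilon_y$ and $\zeta\in(0,1]$. Let $\chi$ equal $1$ on $[-t_-,t_+]$, vanish outside $[-t_--\zeta,\,t_++\zeta]$, and be linear in between. The *clipping* of $\varphi$ is the $C^2$ function that equals $\varphi$ on $[-t_-,t_+]$ and has second derivative $\chi\varphi$.

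Let $\varphi_0$ be the clipping with $t_\pm=t:=\frac1{10}\log\rho$ and $\zeta=1$. Let $L^0$ be $L_n$ with $\varphi_0$ in place of $\varphi$. It can be computed from the release alone.

**Theorem 5.2 (Clipping restores reuse).** W.h.p., $L^0$ is $\lambda/2$-strongly convex on $\Theta$. Its minimizer $\theta^0$ satisfies $\|\theta^0-\theta^*\|^2=O_P(p/n)$.

*Sketch of proof.* The clipping bias is smaller than every power of $p/n$, and the clipped Hessian concentrates uniformly. See Appendix B.

**Remark 5.3 (Both mechanisms are needed).** With either mechanism alone, the global minimizer is consistent whenever $\rho\to\infty$. If $\sigma=0$, the features are bounded and the loss is Lipschitz, so Fact A.3 gives uniform convergence. If $\kappa=0$, then $\varphi\ge\varphi_0$ and the proof of Lemma B.2 is unchanged. Thus $L_n\ge\mathcal R-o_P(1)$ on $\Theta$, while $L_n(\theta^*)=\mathcal R(\theta^*)+o_P(1)$.

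## 6 Conclusion

The same unbiased loss needs three different sample sizes, depending on how it is used:

| Use of the release | Examples needed |
|---|---|
| One pass, or clipped minimization | $n/p\to\infty$ suffices |
| Local minimization | $n_{\rm loc}\asymp p\,e^{s\sqrt{2\log p}}$ |
| Global minimization | $n_{\rm glob}\asymp e^{\bar s\sqrt p+\bar s^{3/2}p^{1/4}}$ |

These results are asymptotic at a fixed privacy budget, and we report no experiments. They describe the possible limits of training. The behavior after finitely many epochs, and the thresholds for other losses, remain open.

## A Definitions and Theorems

Let $w(T)=\mathbb E\sup_{v\in T}g^\top v$ denote the Gaussian width of a set $T$, and let $G$ be a $j\times p$ standard Gaussian matrix. For Facts A.1–A.3, see Vershynin (2018) and Ledoux and Talagrand (1991).

**Fact A.1 (Gaussian matrices).** Let $\Sigma\succeq0$ have trace at most $1$. With probability at least $1-3e^{-x^2/2}$, every unit $v\in\mathbb R^j$ satisfies $\big|\|G^\top v\|-\sqrt p\big|\le\sqrt j+x$, and $\|G\Sigma^{1/2}\|\le1+\sqrt j+x$.

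**Fact A.2 (Widths).**

- (Chevet) $\mathbb E\sup_{v\in T}\|Gv\|\le w(T)+\sqrt j\,\sup_{v\in T}\|v\|$.
- (Sudakov–Fernique) A $K$-Lipschitz image of $T$ has width at most $Kw(T)$.
- The $N$-sparse vectors in the unit ball of $\mathbb R^n$ have width at most $C\sqrt{N\log(en/N)}$.

**Fact A.3 (Symmetrization and contraction).** The expected uniform deviation of a function class is at most twice its Rademacher complexity $\mathbb E\sup_f|n^{-1}\sum_i\pm f(z_i)|$. Composition with a $K$-Lipschitz function vanishing at $0$ multiplies this complexity by at most $2K$.

**Fact A.4 (Lee et al., 2019).** Let $f$ be $C^2$ with $\|\nabla^2f\|\le K$, and run gradient descent with a fixed step below $1/K$. The starting points from which it converges to a critical point with a negative Hessian eigenvalue form a null set.

**Notations.** Let $\Sigma=\mathbb E\,xx^\top$. On $\Theta$,
$$\lambda I\preceq\nabla^2\mathcal R\preceq\lambda I+e^R\Sigma.\tag{2}$$
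Let $a_i=z_i/(\sigma\sqrt p)$. The matrices $Z_J$ and $A_J$ have rows $z_i$ and $a_i$, for $i\in J$. Each $o(1)$ below is bounded by a deterministic null sequence on an event that holds w.h.p., uniformly over the points and index sets concerned. We pass to subsequences freely, which is harmless for w.h.p. statements.

**Properties of clipping.** We have $\varphi'<0$, $\varphi''=\varphi$ and $|\varphi|\le|\varphi'|\asymp e^{|u|}$. For any clipping $\psi$, the excess $d=\varphi-\psi$ satisfies
$$\psi'<0,\qquad d'\le0,\qquad |d|\le|d'|\le|d''|\le|\varphi|.\tag{3}$$
Indeed, $d''=(1-\chi)\varphi$ is nonpositive on the right and nonnegative on the left. On each side, $|d''(u)|e^{-|u|}$ is nondecreasing in $|u|$. Integrating gives $|d'|\le|d''|$, and integrating again gives $|d|\le|d'|$. Also $\sup|\psi'|\le Ce^{\max(t_-,t_+)}$.

## B The Clipped Risk – Proof of Theorem 5.2

**Lemma B.1 (Large margins are few and nearly orthogonal).** Let $k=\lfloor C_0p/t^2\rfloor$, for a large constant $C_0\ge\bar s^2$. W.h.p.:

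1. For every $v$ with $\|v\|\le R+1$, at most $k$ indices satisfy $|v^\top z_i|>t$.
2. For every $J$ with $1\le|J|\le3k$, we have $\|A_JA_J^\top-I\|=o(1)$ and $\|A_J\Sigma^{1/2}\|=o(1)$.

*Proof.* Apply Fact A.1 to each set of $j$ rows, with $x^2=4j\log(en/j)$. The total failure probability is at most $3\sum_{j=1}^n(en/j)^{-j}\to0$. The vectors $m_i$ add at most $\sqrt j$ in operator norm. Since $j\log(en/j)=O(p/t)$ for $j\le3k$, item 2 follows.

If $j$ indices satisfy $|v^\top z_i|>t$, the same bound gives $jt^2\le C(p+j\log(en/j))$. When $j\ge p/t^2$, we have $\log(en/j)=O(t)=o(t^2)$, so $j\le2Cp/t^2$. This proves item 1. ∎

**Lemma B.2 (Uniform convergence).** For $j=0,1,2$, we have $\sup_\Theta\|\nabla^jL^0-\nabla^j\mathcal R\|=o_P(1)$.

*Proof.* The function $\omega$ and its first two derivatives are bounded. It therefore suffices to compare
$$\frac1n\sum_i\varphi_0^{(j)}(\theta^\top z_i)(v^\top z_i)^j\quad\text{with}\quad\mathbb E\,\varphi^{(j)}(\theta^\top z)(v^\top z)^j ,$$
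uniformly over $\theta\in\Theta$ and unit vectors $v$. By Gaussian tails, replacing $\varphi$ with $\varphi_0$ in the expectation costs at most $Ce^{-ct^2}$.

Linear forms of bounded norm have Rademacher complexity at most $C\rho^{-1/2}$, and $\varphi_0$ is $Ce^t$-Lipschitz. Fact A.3 thus bounds the expected deviation for $j=0$ by $Ce^t\rho^{-1/2}$.

For $j=1,2$, the function $\varphi_0^{(j)}$ is bounded by $Ce^t$ and is $Ce^t$-Lipschitz. Truncate $v^\top z$ to $[-t,t]$. Lemma B.1 gives $\sum_i(v^\top z_i)^2\mathbf 1\{|v^\top z_i|>t\}\le Cp$, so the truncation costs $Ce^t(\rho^{-1}+e^{-ct^2})$. What remains is a product of two bounded Lipschitz functions of linear forms. After normalizing the factors, the identity $4ab=(a+b)^2-(a-b)^2$ and Fact A.3 bound its expected deviation by $Ce^tt^2\rho^{-1/2}$. Since $e^t=\rho^{1/10}$, all these terms vanish. ∎

*Proof of Theorem 5.2.* Strong convexity follows from (2) and Lemma B.2. By (3) and the bias bound above,
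$$\mathbb E\|\nabla L^0(\theta^*)\|^2\le C/\rho+Ce^{-ct^2}\le C'/\rho .$$
Under strong convexity, $\|\theta^0-\theta^*\|\le2\|\nabla L^0(\theta^*)\|/\lambda$. ∎

If $k=0$, then w.h.p. $L_n=L^0$ on a neighborhood of $\Theta$ and $M_n\le t<\tau-2$. Moreover $\log n\ge10\bar s\sqrt p$, so $n$ is far above both thresholds. All results of Section 4 then follow from Theorem 5.2. **From now on $k\ge1$, and hence $\log n=O(\sqrt p)$.**

## C Local Minimizers – Proof of Theorem 4.1

### C.1 Sparse Perturbations

For $f\in\mathbb R^n$, put $Y(f)=\frac{\lambda}{\sigma^2p}\sum_if_iz_i$. If $f$ is $3k$-sparse, then $\|Y(f)\|\asymp\|f\|/\sqrt p$.

Given scalar functions $e_i$, let
$$V(\theta)=\frac{\omega(\theta)}n\sum_ie_i(u_i),\qquad P(\theta)=\frac{\omega(\theta)}n\sum_ie_i'(u_i)z_i .$$
On $\Theta$, differentiation gives
$$\nabla V=P-\sigma^2V\theta,\qquad \nabla^2V=\lambda\sum_ic_ia_ia_i^\top+O(|V|+\|P\|),\qquad c_i=h\,\omega(\theta)\,e_i''(u_i).\tag{4}$$

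Let $\psi$ be a clipping with $t_\pm\ge t$, with excess $d$, and let $L^\psi$ be the corresponding risk. At a critical point $\theta\in\Theta$ of $L_n$, equations (3) and (4) give
$$\nabla L^\psi(\theta)=Y(f)+O(\|f\|_1/p),\qquad f_i=h\,\omega(\theta)\,|d'(u_i)|.\tag{5}$$
Here $f$ is $k$-sparse, so the error term is $o(\|f\|/\sqrt p)$.

### C.2 Localization of Stable Points

**Lemma C.1.** W.h.p., every stable point $\theta\in\Theta$ satisfies
$$\|\theta-\theta^*\|=o(1),\qquad\max_iu_i\le\tau+o(1),\qquad\sum_{|u_i|>t}\big(h\varphi'(u_i)\big)^2=o(p).$$

*Proof.* Use (4) and (5) with $\psi=\varphi_0$ and $e_i=d$, and let $J=\{i:|u_i|>t\}$. Since $\nabla L^0$ is bounded, $\|f\|\le C\sqrt p$. Hence $V$ and $P$ are bounded.

Suppose $u_i\ge t+1$. Let $v$ be a unit vector in the span of $(a_j)_{j\in J}$ that is orthogonal to $a_j$ for all $j\in J\setminus\{i\}$. By Lemma B.1, $|v^\top a_i|=1+o(1)$ and $v^\top\Sigma v=o(1)$. Stability, (2) and Lemma B.2 give
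$$0\le v^\top\nabla^2L_n(\theta)v=\lambda+o(1)-(\lambda+o(1))\,h\omega(\theta)|\varphi(u_i)|+O(|V|+\|P\|).\tag{6}$$
Together with $he^t\to0$, this shows that $f_i\le C$ whenever $u_i>0$.

Next, by strong convexity of $\mathcal R$, Lemma B.2 and (5),
$$\lambda\|\theta-\theta^*\|^2\le\frac{\lambda}{\sigma^2p}\sum_{i\in J}f_i(u_i-u_i^*)+o(1).$$
The indices with $u_i>t$ contribute at most $C\sqrt k\,\|Z_J\|=o(p)$ to the sum. If $u_i<-t$, then $u_i-u_i^*\le(|u_i^*|-t)_+$, and
$$\mathbb E\sum_i(|u_i^*|-t)_+^2\le Cne^{-ct^2}=o(p).$$
By Markov's inequality and Cauchy–Schwarz, these indices also contribute at most $o(p)$. Thus $\|\theta-\theta^*\|=o(1)$.

It follows that $\nabla L^0(\theta)=o(1)$. So $\|f\|=o(\sqrt p)$ and $|V|+\|P\|=o(1)$. Now (6) reads $e^{u_i-\tau}\le1+o(1)$, which is the second claim. The third follows from $h\omega(\theta)|\varphi'(u_i)|\le f_i+Che^t$. ∎

### C.3 A Convex Reference Problem

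From now on, $\psi$ is the clipping with
$$t_-=\tau+2R+2,\qquad t_+=\tau-\eta/2,\qquad\zeta=\eta/4 .$$
Since $e^\tau\asymp1/h$, we have $h\sup|\psi'|\le C$. For $B\subset\{1,\dots,n\}$, let $L^{-B}$ be $L^\psi$ with the terms $i\in B$ deleted, keeping the factor $1/n$. Let $U$ be a ball of small constant radius around $\theta^*$, inside the interior of $\Theta$, on which $\omega\le e^{\eta/8}\omega(\theta^*)$.

**Lemma C.2.** W.h.p., simultaneously for all $B$ with $|B|\le k$:

1. $cI\preceq\nabla^2L^{-B}\preceq CI$ on $U$.
2. $\|\nabla L^{-B}(\theta^*)\|\le\rho^{-1/3}$. In fact, the maximum over $B$ is $O_P(\rho^{-1/2})$.
3. If $H$ is an average of $\nabla^2L^{-B}$ over a segment in $U$, and $F\in\mathbb R^B$, then $\|Z_BH^{-1}Y(F)-F\|=o(1)\|F\|$.

*Proof.* Apply (4) to $V=L^{-B}-L^0$. Only the indices in $J\cup B$ contribute, where $J=\{i:|u_i|>t\}$. We have $h|e_i'|\le C$ and $h|e_i(u)|\le C(1+|u|)$. Therefore $\|P\|\le C\sqrt{k/p}$ and $|V|\le C(k+\sqrt{kp})/p$, and both are $o(1)$. For $i\in B$, we have $e_i=-\varphi_0$, so $c_i=o(1)$. On $U$ we obtain
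$$\nabla^2L^{-B}=\nabla^2\mathcal R+\lambda\sum_{i\in J\setminus B}c_ia_ia_i^\top+o(1),\qquad-e^{-\eta/8}\le c_i\le C .$$
Item 1 follows from (2) and Lemma B.1.

The same lemma gives $\|A_{J\setminus B}A_B^\top\|=o(1)$ and, with (2), $\|(\nabla^2\mathcal R-\lambda I)A_B^\top\|=o(1)$. Thus $\|(H-\lambda I)A_B^\top\|=o(1)$. Since $Z_BH^{-1}Y(F)=\lambda A_BH^{-1}A_B^\top F$, item 3 follows.

For item 2, unbiasedness gives $\mathbb E\|\nabla L_n(\theta^*)\|^2\le C/\rho$. At $\theta^*$, the difference $L_n-L^{-B}$ involves at most $2k$ indices. By (3) and (4), its gradient has norm at most
$$C\frac{\sqrt p}n\Big(\sum_{i=1}^n\varphi'(u_i^*)^2\Big)^{1/2}=O_P(\rho^{-1/2}).\qquad∎$$

By items 1 and 2, if $\|b\|\le\rho^{-1/3}$, the equation $\nabla L^{-B}=b$ has a unique solution $\Psi_B(b)$ in $U$. This solution lies within $C\rho^{-1/3}$ of $\theta^*$, and $\Psi_B$ is $C$-Lipschitz. Put $\hat\theta=\Psi_\emptyset(0)$, with margins $\hat u_i$.

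Let $\theta^{(i)}$ be a minimizer of $L^{-\{i\}}$ over the ball of radius $\rho^{-1/4}$ around $\theta^*$, chosen as a measurable function of the other examples. It is independent of $z_i$, and it equals $\Psi_{\{i\}}(0)$ on the event of Lemma C.2.

**Lemma C.3 (Leave one out).** W.h.p., for all $i$,
$$\hat u_i=z_i^\top\theta^{(i)}+\hat F_i+o(1),\qquad\hat F_i=h\,\omega(\hat\theta)|\psi'(\hat u_i)|\in[0,C].$$

*Proof.* Since $\nabla L^\psi(\hat\theta)=0$,
$$\nabla L^{-\{i\}}(\hat\theta)=\frac{\lambda}{\sigma^2p}\hat F_iz_i+O\Big(\frac{1+|\hat u_i|}p\Big).$$
The left side equals $H(\hat\theta-\theta^{(i)})$ for an averaged Hessian $H$. Multiply by $z_i^\top H^{-1}$ and use Lemma C.2(3). The error term becomes $O((1+|\hat u_i|)/\sqrt p)$. This is $o(1)$, because w.h.p. $|\hat u_i|\le C\sqrt{\log n}+C\sqrt p\,\rho^{-1/3}$ for all $i$. ∎

### C.4 Existence and Uniqueness

Each $u_i^*$ is an $\mathcal N(0,s^2)$ variable plus a term bounded by $R$. So w.h.p.
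$$M_n\ge c\sqrt{\log n},\qquad\min_iu_i^*\ge-M_n-2R-1 .$$
By independence and a union bound, w.h.p. also
$$\max_i|z_i^\top\theta^{(i)}-u_i^*|\le C\rho^{-1/4}\sqrt{\log n}\le C'\rho^{-1/4}M_n .$$

Suppose $M_n\le\tau-1-\eta$. As $\tau=\log\rho+O(1)$, the last bound is $o(1)$. Lemma C.3 then gives $\hat u_i=u_i^*+\hat F_i+o(1)$.

If $\hat u_i>t$, the choice of $\psi$ gives $\hat F_i\le1$, so $\hat u_i\le\tau-\eta+o(1)<t_+$. For every $i$, we also have $\hat u_i\ge u_i^*-o(1)>-t_-$. Hence $L_n=L^\psi$ near $\hat\theta$. By Lemma C.2, $\hat\theta$ is a strict local minimizer of $L_n$, and $\|\hat\theta-\theta^*\|=O_P(\rho^{-1/2})$.

Let $\theta\in\Theta$ be any stable point, and put $\theta_\alpha=(1-\alpha)\hat\theta+\alpha\theta$ for $\alpha\in[0,1]$. By Lemma C.1, the margins of $\theta_\alpha$ are at most $\tau-(1-\alpha)\eta/2+o(1)$. Along the segment, each quantity $e^{|u_i|}\mathbf 1\{|u_i|>t\}$ is largest at an endpoint. So the third bound of Lemma C.1 holds on the whole segment. Applying (4) to $V=L_n-L^0$, we get $|V|+\|P\|=o(1)$ there, and
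$$\nabla^2L_n(\theta_\alpha)\succeq\big(\lambda-\lambda e^{-(1-\alpha)\eta/2}-o(1)\big)I .$$
The integral over $\alpha$ is positive definite, while $\nabla L_n$ vanishes at both ends. Therefore $\theta=\hat\theta$. This proves item 1.

### C.5 Nonexistence

Let
$$B=\{i:u_i^*\ge\tau-1+\eta\},\qquad q=e^{-\tau^2/(2s^2)},\qquad N=\lfloor nq^{3/4}\rfloor .$$
The number $q$ decays faster than every power of $1/\rho$, and $|B|$ is binomial with mean $nq^{1+o(1)}$. If $N=0$, then $B$ is empty w.h.p. and there is nothing to prove. Assume $N\ge1$. We have $N\le k$, and $|B|\le k$ by Lemma B.1.

W.h.p., either $B=\emptyset$ or $|B|\ge nq^{9/8}$. This is trivial if $nq^{9/8}\le1$, and follows from Chebyshev's inequality otherwise. So when $B\neq\emptyset$,
$$\frac{N^2\log(en/N)}{p\,|B|}\le C\tau^2\rho\,q^{3/8}\to0.\tag{7}$$
Suppose that $B\ne\emptyset$ and that $\theta\in\Theta$ is stable. By Lemma C.1, $\theta\in U$.

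**Step 1: few margins leave the unclipped range.** Let $J=\{i:u_i\notin[-t_-,t_+]\}$, and let $f$ be as in (5). We claim that
$$|J|\le N,\qquad\|f\|^2\le N.\tag{8}$$
By (5) and Lemma C.2(1), $\|\theta-\hat\theta\|\asymp\|f\|/\sqrt p$. Consequently,
$$\sum_{i\in J}(u_i-\hat u_i)^2\le C\|f\|^2,\qquad c\|f\|^2\le\sum_{i\in J}f_i(u_i-\hat u_i),$$
where the second inequality comes from pairing (5) with $\theta-\hat\theta$. If $u_i>t_+$, then $f_i\le2$ by Lemma C.1. If $u_i<-t_-$, then $u_i-\hat u_i\le(|\hat u_i|-\tau)_+$. Cauchy–Schwarz yields
$$\|f\|^2\le C|J|+C\sum_i(|\hat u_i|-\tau)_+^2 .$$

For a constant $D$, put $W=\sum_i(|\hat u_i|-\tau+D+2)_+^2$. Each $i\in J$ satisfies $|\hat u_i|\ge\tau-1-D$ or $|u_i-\hat u_i|\ge D$. Hence $|J|\le W+C\|f\|^2/D^2$. For $D$ large, the two bounds give $|J|+\|f\|^2\le CW$.

By Lemma C.3, $W\le\sum_i(|z_i^\top\theta^{(i)}|-\tau+C)_+^2$. Given $m_i$ and $\theta^{(i)}$, the variable $z_i^\top\theta^{(i)}$ is Gaussian, with bounded mean and standard deviation $s+o(1)$. The last sum therefore has expectation at most $nq^{1-o(1)}=o(N)$. It does not depend on $\theta$, so Markov's inequality proves (8) w.h.p. for all stable points at once.

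**Step 2: the examples outside $B$ barely move the margins in $B$.** Let $\mathcal F$ be the $\sigma$-field generated by all $m_i$, all $u_i^*$, and the $g_i$ with $i\notin B$. Let $\Pi$ be the projection orthogonal to $\theta^*$. Given $\mathcal F$, the vectors $\Pi g_i$ for $i\in B$ are independent standard Gaussians in the range of $\Pi$. Define
$$K=\{f'\in\mathbb R^{B^c}:\ f'\text{ is $N$-sparse},\ \|f'\|^2\le N\},\qquad T=\{\Pi\,\Psi_B(Y(f')):f'\in K\}.$$

Consider the event that Lemma C.2(1, 2) holds for this $B$ and that Lemma B.1(2) holds for subsets of $B^c$. It belongs to $\mathcal F$ and holds w.h.p. On this event, $\|Y(f')\|\le C\sqrt{N/p}\le\rho^{-1/3}$ for $f'\in K$. So $T$ is well defined, is determined by $\mathcal F$, and has radius at most $C\rho^{-1/3}$.

The set $T$ is also a $Cp^{-1/2}$-Lipschitz image of $K$. By Fact A.2 and (7),
$$w(T)\le CN\sqrt{\log(en/N)/p}=o(\sqrt{|B|}).$$
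Apply Chevet's inequality conditionally on $\mathcal F$, then Markov's inequality. Since $\|m_i\|\le1$, we obtain w.h.p.
$$\sup_{v\in T}\|Z_Bv\|=o(\sqrt{|B|}).\tag{9}$$

**Step 3: the margin equation fails.** By (8), the restriction $f_{B^c}$ lies in $K$. Thus
$$\theta':=\Psi_B(Y(f_{B^c}))=\alpha\theta^*+v,\qquad v\in T,\quad\alpha=1+O(\rho^{-1/3}).$$
For $i\in B$, put $F_i=h\,\omega(\theta)|\varphi'(u_i)|$. Since $\nabla L_n(\theta)=0$ and $\|f\|_1\le N$,
$$\nabla L^{-B}(\theta)-\nabla L^{-B}(\theta')=Y(F)+O\Big(\frac{N+\sqrt{|B|}\,\|F\|}p\Big).$$
Write the left side as $H(\theta-\theta')$ and multiply by $Z_BH^{-1}$, which has norm at most $C\sqrt p$. Lemma C.2(3), (7), (9) and $|B|=o(p)$ give
$$\|\alpha u_B^*+F-u_B\|=o\big(\sqrt{|B|}+\|F\|\big).\tag{10}$$

We now bound each coordinate of this vector from below. For $i\in B$, we have $\alpha u_i^*\ge\tau-1+\eta-o(1)$, because $\tau\rho^{-1/3}\to0$. Since $|\varphi'(u)|\ge\kappa e^u$,
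$$F_i\ge e^{u_i-\tau-o(1)}\ge1+u_i-\tau-o(1).$$
So each coordinate is at least $\eta/2$. If $u_i\ge0$, then $F_i\le2$ by Lemma C.1. If $u_i<0$, the coordinate is at least $1+F_i$. In both cases it is at least $\frac\eta6(1+F_i)$.

The norm in (10) is therefore at least $\frac\eta6(|B|+\|F\|^2)^{1/2}$, a contradiction. This proves item 2. ∎

### C.6 Proof of Corollary 4.2

Write $\ell=\log n$. For bounded $v$, the Gaussian tail estimate gives
$$n\,\mathbb P\big(u_1^*>s\sqrt{2\ell}+v\big)\asymp\ell^{-1/2}\,\mathbb E\exp\Big(\frac{\sqrt{2\ell}}s\,(m_1^\top\theta^*-v)\Big).$$
If $n\asymp n_{\rm loc}$, then $\sqrt{2\ell}=\sqrt{2\log p}+s+o(1)$, so $\sqrt{2\ell}/s=\nu+O(1)$. Randomized Response outputs each sign with probability bounded below. The right side is therefore of order $\ell^{-1/2}e^{\nu(\beta-v)}$, which gives $M_n=s\sqrt{2\ell}+\beta+o_P(1)$. For arbitrary $n$, the same formula holds with error $O_P(1)$.

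As a function of $\ell\ge\log p$, the quantity $\tau-1-s\sqrt{2\ell}-\beta$ has derivative $1+o(1)$. It equals $o(1)$ at $\ell=\log n_{\rm loc}$. Hence
$$\tau-1-M_n=(1+o(1))\log(n/n_{\rm loc}),$$
up to an error that is $o_P(1)$ when the logarithm is bounded and $O_P(1)$ otherwise. Apply Theorem 4.1 with tolerance $\eta/4$. ∎

## D Global Minimizers – Proof of Theorem 4.4

Define the depth of the deepest well over $\Theta$ by
$$\Gamma=\frac\kappa n\exp\Big(R\max_i\|z_i\|-\frac{\bar s^2}2\Big)=\frac{e^{(1+o(1))\bar s\sqrt p}}n .$$

**Comparing $\Gamma$ with $\mathcal E$.** Let $d=\varphi-\varphi_0$. By Lemmas B.1 and B.2, uniformly on $\Theta$,
$$L_n(\theta)=\mathcal R(\theta)+o(1)+\frac{\omega(\theta)}n\sum_id(u_i),$$
and the sum has at most $k$ nonzero terms.

Fix a small $\xi>0$. The indices with $|\theta^\top a_i|\le R-\xi$ contribute at most $Cke^{(R-\xi)\sigma\sqrt p}/n=o(\Gamma)$ in absolute value. By near-orthogonality, at most one other index exists. If its margin is negative, its term is nonnegative.

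Call $\theta$ *captured* if $\theta^\top a_i>R-\xi$ for some $i$. In that case $\theta$ is within $C\sqrt\xi$ of $Rz_i/\|z_i\|$. Since $\|\Sigma^{1/2}a_i\|=o(1)$, it follows that $\mathcal R(\theta)=1+\lambda R^2/2+O(\sqrt\xi)$. By (3), the term of index $i$ is at least $-(1+C\xi)\Gamma$. Therefore
$$L_n(\theta)\ge\begin{cases}\mathcal R(\theta)-o(1+\Gamma)&\text{if $\theta$ is not captured,}\\ \mathcal R(\theta^*)+\mathcal E-\Gamma-C\sqrt\xi\,(1+\Gamma)&\text{if $\theta$ is captured.}\end{cases}$$

We also have two test points. First, $L_n(\theta^*)=\mathcal R(\theta^*)+o_P(1)$. Second, let $z_i$ be the longest vector. Since $|\varphi_0(R\|z_i\|)|/n\le Ce^t\sqrt p/n\to0$,
$$L_n\big(Rz_i/\|z_i\|\big)=\mathcal R(\theta^*)+\mathcal E-\Gamma+o(1+\Gamma).$$

Two conclusions follow, for any fixed $c>0$.

- If $\Gamma\ge(1+c)\mathcal E$, every minimizer is captured. As $\xi$ is arbitrary, this is the conclusion of item 2.
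- If $\Gamma\le(1-c)\mathcal E$, then for small $\xi$ no minimizer is captured. Every minimizer then has $\mathcal R(\theta)\le\mathcal R(\theta^*)+o(1)$, so it is interior and hence stable. For $n\ge n_{\rm glob}$, it equals $\hat\theta$ by Corollary 4.2. This is the conclusion of item 1.

**Computing $\Gamma$.** For $2\le x=O(p^{1/4})$, the density of $\|g_1\|$ at $\sqrt p+x$ is $\exp(-x^2+x^3/(3\sqrt p)+O(1))$. By log-concavity, the tail probability has the same form, with $O(\log x)$ in place of $O(1)$. Also, w.h.p.,
$$\max_i\big|\|z_i\|-\sigma\|g_i\|\big|=O\big(\sqrt{\ell/p}\big)=o(1),$$
where $\ell=\log n$. For $\log p\le\ell=O(\sqrt p)$, this gives
$$\max_i\|z_i\|/\sigma=\sqrt p+\sqrt\ell+\frac{\ell}{6\sqrt p}+o_P(1).$$
Thus $\log\Gamma=Q(\ell)+o_P(1)$, where
$$Q(\ell)=\log\kappa+\bar s\Big(\sqrt p+\sqrt\ell+\frac\ell{6\sqrt p}\Big)-\frac{\bar s^2}2-\ell .$$
We have $Q'=-1+o(1)$. At $\ell=\log n_{\rm glob}$, we have $\sqrt\ell=\bar s^{1/2}p^{1/4}+\bar s/2+o(1)$, and substitution gives $Q(\ell)=\log\mathcal E+o(1)$. Hence
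$$\log(\Gamma/\mathcal E)=-(1+o(1))\log(n/n_{\rm glob})+o_P(1).$$
Combined with the two conclusions above, this proves the theorem. ∎
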